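# A Bloch Band Outlines the Floquet Spectrum of Entrained Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Periodic input can lock a chaotic neural network to a periodic orbit. We ask where the Floquet exponents of this orbit lie in the complex plane. We consider Gaussian couplings, a bounded smooth increasing rate function, and sinusoidal input with random phases. For every periodic mean-field solution that is strictly non-chaotic and non-degenerate, we prove that a large finite network has, with high probability, an exact periodic orbit with the predicted autocorrelation. The limiting outline of its Floquet spectrum is the curve $(1+\operatorname{Re}z)^2=\Lambda(\operatorname{Im}z)$, where $\Lambda$ is the top Bloch band of a Hill operator whose potential is the autocorrelation of the neuronal gain. Outside this curve, exponents accumulate exactly at a set of collective values, finite modulo the input frequency and determined by a scalar equation. This gives the infinite-time Lyapunov exponent of the orbit, and shows that the Floquet multipliers encircle the origin under slow input but not under fast input.

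---

Neural circuits that fluctuate on their own can respond reliably to a rhythmic stimulus. In random firing-rate networks, spontaneous chaos begins when the disc of eigenvalues of the resting state crosses the imaginary axis [1,2]. Rajan, Abbott and Sompolinsky found that sinusoidal input can replace this chaos by a periodic response [3], and later studies have mapped the transition in related models [4,5,6]. The entrained state has a complex spectrum of its own. The real parts of its Floquet exponents tell how fast disturbances decay, and the imaginary parts tell how they beat against the stimulus. Here we ask what replaces the disc when the network is entrained.

We study the network of [3],

$$\frac{dx_i}{dt}=-x_i+\sum_{j=1}^NJ_{ij}\phi(x_j)+I\cos(\omega t+\theta_i).\tag{1}$$

The $J_{ij}$ are centered Gaussians of variance $g^2/N$, the phases are uniform, and all are independent. The parameters $g,I,\omega>0$ are fixed, and $T=2\pi/\omega$. We assume that $\phi$ is $C^2$, that $\phi,\phi',\phi''$ are bounded, and that $\phi'>0$. This covers $\tanh$ and the asymmetric rate function of [3].

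After shifting the phases, write $x=u+y$, where $u_i=I(1+\omega^2)^{-1/2}\cos(\omega t+\theta_i)$ is the uncoupled response. The Floquet multipliers of a $T$-periodic orbit are the eigenvalues of its linearized period map. Its exponents are all $z$ for which $e^{Tz}$ is a multiplier.

A *periodic mean-field solution* is a $T$-periodic covariance function $\Delta$ such that

$$\Delta-\Delta''=g^2\,\mathbb E\,\phi(X(\tau))\phi(X(0)).$$

Here $X$ is the sum of one uncoupled response, with uniform phase, and an independent centered stationary Gaussian process of covariance $\Delta$. Such solutions exist by Schauder's theorem, applied to the Fourier coefficients in the compact set $0\le\Delta_n=\Delta_{-n}\le g^2\sup\phi^2/(1+\omega^2n^2)$ of $\ell^1$. They have $\Delta(0)>0$ because $I>0$. Fix one, and define

$$V(\tau)=g^2\,\mathbb E\,\phi'(X(\tau))\phi'(X(0)),\qquad W(\tau)=g^2\,\mathbb E\,\phi''(X(\tau))\phi(X(0)).$$

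Let $\Lambda(\kappa)$ be the largest eigenvalue of the Hill operator $d^2/d\tau^2+V$ on functions with $\psi(\tau+T)=e^{i\kappa T}\psi(\tau)$. The usual mean-field criterion for the absence of chaos is $\Lambda(0)<1$ [2,7]. We use the whole band, and set

$$S=\{z\in\mathbb C:\ (1+\operatorname{Re}z)^2\le\Lambda(\operatorname{Im}z)\}.\tag{2}$$

We call $z\notin S$ a *collective exponent* if, for some $z'\in z+i\omega\mathbb Z$, the equation

$$\Big(1+z'+\frac d{d\tau}\Big)\Big(1-\frac d{d\tau}\Big)k=Vk+k(0)W\tag{3}$$

has a nonzero $T$-periodic solution. Let $Z$ be the set of collective exponents.

**Theorem.** *Suppose that $\Lambda(0)<1$ and $0\notin Z$. Then $Z$ is finite modulo $i\omega$. With probability tending to one as $N\to\infty$, Eq. 1 has a $T$-periodic solution $x=u+y$, which can be chosen so that for every $\delta>0$ the following hold with probability tending to one.*

1. *$|N^{-1}\sum_iy_i(t)y_i(s)-\Delta(t-s)|<\delta$ for all $t,s$.*
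2. *Every Floquet exponent is within $\delta$ of $S\cup Z$.*
3. *Every point of $\partial S\cup Z$ is within $\delta$ of a Floquet exponent.*

*In particular, the largest Lyapunov exponent of the orbit converges in probability to the maximum of $-1+\sqrt{\Lambda(0)}$ and the real parts of the points of $Z$.*

The imaginary part of a Floquet exponent thus plays the role of a crystal momentum. A heuristic argument explains why. If a mode $e^{zt}v(t)$ were independent of the gains, its covariance $Q$ would satisfy $(1+z+\partial_\tau)(1+\bar z-\partial_\tau)Q=VQ$. This is Hill's equation for $e^{i\tau\operatorname{Im}z}Q$, with eigenvalue $(1+\operatorname{Re}z)^2$. A proof must deal with the dependence of the gains on $J$. It must also show that eigenvalues of a non-normal matrix really reach the predicted boundary.

We begin with notation. On $\mathbb C^N$ we use $\langle v,w\rangle=N^{-1}\sum_iv_i\bar w_i$, its norm $|v|$, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Time integrals without limits are averages over a period. A periodic function $v$ has Fourier coefficients $\hat v_n$ and norms $\|v\|^2=\int|v(t)|^2$ and $\|v\|_\infty=\sup_t|v(t)|$. Functions bounded in $H^1$, meaning $\|v\|+\|v'\|\le C$, are uniformly Hölder continuous. Constants $C$ do not depend on $N$. Networks of different sizes are taken to be independent, so that upper limits in $N$ are almost surely nonrandom. We use freely that $\|J\|\le3g$ outside an exponentially unlikely event.

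The operator $G_z=(1+z+\partial_t)^{-1}$ has Fourier multipliers $\gamma_n=(1+z+i\omega n)^{-1}$ and bounded periodic kernel

$$G_z(t)=\frac{Te^{-(1+z)t}}{1-e^{-(1+z)T}},\qquad 0<t\le T.$$

Its poles $-1+i\omega\mathbb Z$ lie in the interior of $S$. If $D(t)=\operatorname{diag}\phi'(x(t))$ along an orbit, any other $z$ is an exponent exactly when $1-G_zJD$ is singular.

The function $V$ and its Fourier coefficients $V_n$ are nonnegative. Define $(\mathcal T_zq)_n=|\gamma_n|^2\sum_jV_jq_{n-j}$, and let $r(z)$ be the norm of the positive compact operator $|\gamma|V|\gamma|$ on $\ell^2$. Then $r(z)<1$ exactly when $|\gamma|^{-2}-V$ is strictly positive, which means $z\notin S$. By continuity, $r=1$ on $\partial S$. For the constant sequence $\mathbf 1$ we have $\mathcal T_z^a\mathbf 1=V(0)|\gamma|(|\gamma|V|\gamma|)^{a-1}|\gamma|$, so

$$\|\mathcal T_z^a\mathbf 1\|_{\ell^1}\le Cr(z)^a\qquad(a\ge1).\tag{4}$$

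On functions of two times, $k(t,s)=\sum k_{nn'}e^{i\omega(nt-n's)}$, define

$$\mathcal A_{z,z'}k=(G_z\otimes\overline{G_{z'}})[V(t-s)k(t,s)],$$

$$\mathcal B_zk=\mathcal A_{z,0}k+(G_z\otimes G_0)[k(t,t)W(t-s)].\tag{5}$$

Both operators are compact on continuous functions. The operator $\mathcal A_{z,z'}$ is also Hilbert–Schmidt on $L^2$ and maps $L^2$ into continuous functions. The Cauchy–Schwarz inequality gives

$$|(\mathcal A_{z,z'}^ak)_{nn'}|\le\sup_{j,j'}|k_{jj'}|\,\big[(\mathcal T_z^a\mathbf 1)_n(\mathcal T_{z'}^a\mathbf 1)_{n'}\big]^{1/2},$$

so its spectral radius is at most $\sqrt{r(z)r(z')}$. On functions of $t-s$, $\mathcal A_{z,z}$ acts as $\mathcal T_z$ and therefore has the eigenvalue $r(z)$.

The operator $\mathcal B_z$ commutes with simultaneous shifts of $t$ and $s$. For functions $e^{ij\omega t}k(t-s)$, the equation $\mathcal B_zk=k$ is Eq. 3 with $z'=z+ij\omega$. Thus $Z$ consists of the $z\notin S$ at which $\mathcal B_z$ has the eigenvalue 1. Since $\|\mathcal B_z\|\le C/|1+\operatorname{Re}z|$, the analytic Fredholm theorem shows that $Z$ is finite modulo $i\omega$.

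To separate the orbit from the couplings, we compute it while looking at only a small part of $J$. This is Bolthausen's conditioning method [8], used for a growing number of steps as in [9]. A *probing* is a procedure that knows the phases and asks for at most $d=\lfloor N^{0.95}\rfloor$ products $Je$, choosing each real vector $e$ from the earlier answers.

By orthonormalizing and padding, we may suppose that the questions are $d$ orthonormal vectors $e_a$. Let $\mathcal E$ be their span, $P$ the projection onto it, and $P^\perp=1-P$. Successive Gaussian conditioning shows that the vectors $\xi_a=Je_a/g$ are independent standard Gaussian vectors, independent of the phases, and that

$$J=JP+\tilde JP^\perp,$$

where $\tilde J$ is a copy of $J$ independent of the probing.

**Lemma 1.** *For any sequence of probings, (a) and (b) hold almost surely, and (c) holds conditionally on the probing.*

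*(a) $\langle Jv,Jw\rangle=g^2\langle v,w\rangle+o(1)|v||w|$, uniformly for $v,w\in\mathcal E$.*

*(b) Let $v^1,\dots,v^p\in J\mathcal E$ be any real vectors whose Gram matrices converge along a subsequence. The empirical law of $(\theta_i,v^1_i,\dots,v^p_i)$ then converges, with second moments, to that of a uniform phase and an independent centered Gaussian vector with the limiting covariance.*

*(c) Fix $\ell\ge1$ and $\epsilon>0$. Let $A_0,\dots,A_\ell$ be bounded real matrices determined by the probing, with $A_0$ and $A_\ell$ of rank at most $d$. Then $\|A_0\tilde JA_1\cdots\tilde JA_\ell\|\le\epsilon$ with probability $1-O(e^{-cN})$.*

*Proof.* Part (a) is the standard singular-value bound for an $N\times d$ Gaussian matrix with $d=o(N)$.

For (b), an observation familiar from projection pursuit [10], expand the $v^j$ in the $\xi_a$. The coefficient vectors are bounded by (a). For fixed coefficients and a bounded Lipschitz test function, Hoeffding's inequality gives an exponentially small probability of any fixed deviation. A net of coefficients has size $e^{O(d)}$, so the convergence is uniform. Second moments converge by assumption.

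For (c), fix unit vectors $w$ and $w'$. The vector $\tilde JA_1\cdots\tilde Jw$ is obtained by $\ell$ questions to $\tilde J$. When $\|\tilde J\|\le3g$, it is a bounded combination of $\ell$ standard Gaussian vectors. The inner product of each of these with $w'$ is Gaussian with variance $1/N$. Take a union bound over nets in the two subspaces of dimension at most $d$. ∎

Let $\Pi$ retain the harmonics $|n|\le m=\lceil N^{0.9}\rceil$, and put

$$F(y)=G_0J\Pi\phi(u+y)-y.$$

We call a real periodic function $y$ produced by a probing *admissible* if $y$ takes values in $J\mathcal E$, $\Pi\phi(u+y)$ takes values in $\mathcal E$, and almost surely

$$\|y\|_{H^1}=O(1),\qquad\|F(y)\|_\infty\to0,\qquad\langle y(t),y(s)\rangle\to\Delta(t-s)\ \text{uniformly}.$$

For such a function write $D=\operatorname{diag}\phi'(u+y)$, $K_z=G_zJD$ and $\tilde K_z=G_z\tilde JD$. Lemma 1(b) gives the uniform convergence

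$$V^N(t,s):=g^2\operatorname{tr}D(t)D(s)\to V(t-s).\tag{6}$$

To treat the independent matrix $\tilde J$ we use Theorem 2.1 of Bandeira, Boedihardjo and van Handel [11]. Let $H=A_0+\sum_ag_aA_a$, where the $A_a$ are self-adjoint $n\times n$ matrices and the $g_a$ are independent standard Gaussians. Let $H_{\rm free}=A_0\otimes1+\sum_aA_a\otimes s_a$, where the $s_a$ are free standard semicircular elements. Put $\sigma^2=\|\sum_{a\ge1}A_a^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $H$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $C[(\nu\sigma)^{1/2}(\log n)^{3/4}+\nu t]$ of the spectrum of $H_{\rm free}$.

**Lemma 2.** *Let $y$ be admissible, let $z$ range over a compact set outside $S$, and let $\rho>\max\sqrt{r(z)}$. For large $N$, outside an event of conditional probability $O(e^{-\sqrt N})$, we have $\|\tilde K_z^\ell\|\le C\rho^\ell$ for all these $z$ and all $\ell$.*

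*Proof.* Compress all operators to a fixed set of harmonics $|n|\le m_0$. Then $\tilde K_z=\sum g_{ij}A_{ij}$ with $A_{ij}=gN^{-1/2}G_zD_j\otimes E_{ij}$. Here $D_j$ is multiplication by the gain of neuron $j$, and $E_{ij}$ is a matrix unit.

We bound powers of the free model by a Haagerup-type estimate (compare [12]). On Fock space, $s_{ij}=l_{ij}+l_{ij}^*$, where the $l_{ij}$ are isometries with orthogonal ranges. The free model splits accordingly as $K_++K_-$. The product $K_-K_+=\sum_iA_{ii}^2\otimes1$ has norm $O(1/N)$. Hence, for fixed $\ell$,

$$(K_++K_-)^\ell=\sum_{a=0}^\ell K_+^aK_-^{\ell-a}+O(1/N).$$

We have $\|K_+^a\|^2=\|\sum_wA_w^*A_w\|$ and $\|K_-^a\|^2=\|\sum_wA_wA_w^*\|$, where $A_w$ runs over products of $a$ coefficients. These norms are bounded for $a\le1$. For $a\ge2$, summing over the neuron indices bounds both by

$$C\operatorname{Tr}\Theta^{a-1}(1),\qquad\Theta(Q)=\frac{g^2}N\sum_jG_zD_jQD_jG_z^*.$$

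By Eq. 6, the action of $\Theta$ on matrices diagonal in the harmonics converges to the truncation of $\mathcal T_z$. Eq. 4 therefore gives

$$\limsup_N\|(K_++K_-)^\ell\|\le C(\ell+1)r(z)^{\ell/2},$$

with $C$ independent of $m_0$. The free resolvent is thus bounded on $|\lambda|\ge\rho$, uniformly in $m_0$.

Apply the quoted theorem to the self-adjoint dilation of $\lambda-\tilde K_z$, with $\sigma=O(1)$, $\nu=O(N^{-1/2})$ and $t=N^{1/4}$. A finite net in $(z,\lambda)$ gives the same resolvent bound, up to a constant factor, for the compressed random operator. Truncating the full $\tilde K_z$ on the left changes it by $O(1/m_0)$ and makes it block triangular, with diagonal blocks equal to the compression and zero. Choosing $m_0$ large transfers the bound to the full operator. Cauchy's formula completes the proof. ∎

The collective exponents come from the part of $J$ that has been probed.

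**Lemma 3.** *Let $y$ be admissible. Almost surely, $(\lambda-K_z)^{-1}$ is bounded for large $N$, uniformly on compact sets of pairs such that $z\notin S$, $|\lambda|^2>r(z)$ and $\lambda$ is not an eigenvalue of $\mathcal B_z$. If $z\in Z$, then $(1-K_z)^{-1}$ is not bounded along any subsequence.*

*Proof.* Local uniformity follows from pointwise bounds by continuity, so fix $(z,\lambda)$. We have $K_z=\tilde K_z+G_z(J-\tilde J)PD$. Expanding in powers of $\tilde K_z$ gives

$$PD(\lambda-\tilde K_z)^{-1}G_z(J-\tilde J)P=\lambda^{-1}PDG_zJP+o(1)$$

in operator norm. Indeed, Lemma 2 controls the tail, and each discarded term is an integral of matrices covered by Lemma 1(c). That lemma holds simultaneously for all time arguments, by a polynomial net and the bound $\|D(t)-D(s)\|\le C\sqrt{N|t-s|}$.

For bounded $A$ and $B$, the operators $1-AB$ and $1-BA$ have bounded inverses together. Using this twice, $\lambda-K_z$ has a bounded inverse along a subsequence exactly when $\lambda-K_z^P$ does, where $K_z^P=G_zJPD$.

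Let $v$ take values in the complexification of $J\mathcal E$ and be bounded in $H^1$. Along a subsequence,

$$\langle v(t),y(s)\rangle\to k(t,s),\qquad\langle v(t),v(s)\rangle\to Q(t,s)$$

uniformly. By Lemma 1(b) and Gaussian integration by parts,

$$g^2\langle D(t)v(t),\phi(x(s))\rangle\to V(t-s)k(t,s)+k(t,t)W(t-s).$$

Since $y=G_0J\Pi\phi(x)+o(1)$, Lemma 1(a) yields

$$\langle K_z^Pv(t),y(s)\rangle\to(\mathcal B_zk)(t,s).\tag{7}$$

Suppose that the first assertion fails. There are then functions with $\|v\|\to1$ and $\|(\lambda-K_z^P)v\|\to0$. Replacing $v$ by $\lambda^{-1}K_z^Pv$, we may assume that they are of the kind just considered. Eq. 7 gives $\lambda k=\mathcal B_zk$, so $k=0$.

In the Gaussian limit $v$ is therefore independent of $x$, and $g^2\langle Dv(t),Dv(s)\rangle\to V(t-s)Q(t,s)$. Put $q_n=\lim|\hat v_n|^2$. Since $\|JP\|\le g+o(1)$, we obtain $|\lambda|^2q\le\mathcal T_zq$ entrywise. Iterating and using Eq. 4 gives $q=0$. But the $H^1$ bound gives $\sum q_n=1$, a contradiction.

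Now let $z\in Z$. Let $\mathcal C$ be the space of continuous $k$ such that $k_{jn}=0$ whenever $\Delta_n=0$. Every limit of $\langle v(t),y(s)\rangle$ lies in $\mathcal C$, because $|\hat y_n|^2\to\Delta_n$. The space $\mathcal C$ is the closed span of the functions $e^{i\omega(jt-ns)}$ with $\Delta_n>0$, and each of these is such a limit for $f=e^{ij\omega t}\hat y_n/\Delta_n$. By Eq. 7, $\mathcal B_z$ preserves $\mathcal C$.

If $(1-K_z^P)^{-1}$ were bounded along a subsequence, we could apply Eq. 7 to the solution of $v=f+K_z^Pv$. The range of $1-\mathcal B_z$ on $\mathcal C$ would contain all the spanning functions. By compactness, $1-\mathcal B_z$ would be injective on $\mathcal C$.

However, every null vector of $1-\mathcal B_z$ lies in $\mathcal C$. To see this, note that $\Delta_n=0$ forces the $n$th Fourier coefficient of $\phi(X)$ to vanish almost surely, so $W_n=0$. Hence the last term of Eq. 5 always lies in $\mathcal C$, and $\mathcal A_{z,0}$ preserves $\mathcal C$. A null vector is obtained by applying $\sum_a\mathcal A_{z,0}^a$ to that term, and the series converges because $r(z)r(0)<1$. This contradicts $z\in Z$. ∎

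We now construct the orbit in three stages. The first produces an admissible function by an iteration whose variance is correct from the start, as in [8]. Ask for $J$ applied to $2m+1$ coordinate vectors, and use the Gaussian answers to form

$$y^0=\sqrt{\Delta_0}\,\xi_0+\sum_{n=1}^m\sqrt{2\Delta_n}\,(\xi_{2n-1}\cos n\omega t+\xi_{2n}\sin n\omega t).$$

Iterate $y^{a+1}=G_0J\Pi\phi(u+y^a)$ for $a\le\log N$. Each step takes $2m+1$ questions, and the iterates are bounded in $H^1$. By Lemma 1 and induction, for fixed $a$,

$$\langle y^a(t),y^a(s)\rangle\to\Delta(t-s),\qquad\langle y^{a+1}(t),y^a(s)\rangle\to\Gamma_a(t-s).$$

Here $\Gamma_0=0$, because the first questions involve only $o(N)$ coordinates and $\phi$ is bounded.

Expanding $\phi(u+\cdot)$ in Hermite polynomials at variance $\Delta(0)$ gives

$$(1-\partial_\tau^2)\Gamma_{a+1}=\sum_jc_j\Gamma_a^j,\qquad(1-\partial_\tau^2)\Delta=\sum_jc_j\Delta^j,\qquad V=\sum_jjc_j\Delta^{j-1}.$$

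Each $c_j(\tau)$ is a positive multiple of the autocorrelation, over the phase, of a Hermite coefficient. It is therefore positive definite. Write $\preceq$ for inequality of all Fourier coefficients. If $0\preceq\Gamma\preceq\Delta$, then $0\preceq\Delta^j-\Gamma^j\preceq j\Delta^{j-1}(\Delta-\Gamma)$. By induction, $\Gamma_a\succeq0$ and

$$0\preceq\Delta-\Gamma_a\preceq\mathcal T_0^a\Delta.\tag{8}$$

The right side tends to zero because $r(0)<1$. Also $\|F(y^a)\|_\infty^2\to2(\Delta-\Gamma_a)(0)$. The iterate $y^*$ that minimizes the sum of $\|F\|_\infty$ and the uniform covariance error is thus admissible.

The second stage makes the residual smaller than any power of $N$. Let $K=\Pi K_0$, with gains evaluated at $y^*$. Choose $\sqrt{r(0)}<\rho<1$ so that $\mathcal B_0$ has no eigenvalue of modulus $\rho$. It has finitely many eigenvalues $\lambda_j$ of larger modulus, and none equals 1. Consider the real polynomial

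$$q(\lambda)=\Big[\lambda^a\prod_j\frac{\lambda-\lambda_j}{1-\lambda_j}\Big]^b=1-(1-\lambda)p(\lambda).$$

For large $a$, the bracket has modulus below $1/2$ on $|\lambda|=\rho$ and on small circles around the $\lambda_j$. By Lemma 3, these circles enclose the spectrum of $K$, and the resolvent is bounded on them. Since $K$ maps $L^2$ boundedly into $L^\infty$, Cauchy's formula for $q(\lambda)/\lambda$ gives $\|q(K)f\|_\infty\le\frac14\|f\|_\infty$ for a large fixed $b$.

Starting from $y^*$, repeatedly replace $y$ by $y+v$, where $v=p(K)F(y)$. Each step takes $O(m)$ questions, and

$$F(y+v)=q(K)F(y)+G_0J\Pi\big[\phi(x+v)-\phi(x)-Dv\big].$$

The $i$th entry of the bracket is at most $C|v_i|\min(1,|y_i-y_i^*|+|v_i|)$. Because $v(t)\in J\mathcal E$, Lemma 1(b) provides for each $\epsilon>0$ a constant $L$ such that the entries of $v$ exceeding $L|v|$ have total norm at most $\epsilon|v|$. The norm of the bracket is therefore at most

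$$C|v|\,(\epsilon+L|y-y^*|+L|v|).$$

Choose $\epsilon$ small. By induction, for large $N$ each step at least halves $\|F\|_\infty$, and the total displacement is $o(1)$.

After $\lceil\log^2N\rceil$ steps we obtain a function $y^\circ$ with $\|F(y^\circ)\|_\infty\le2^{-\log^2N}$, having asked fewer than $d$ questions. It has only harmonics $|n|\le m$, so the definition of $F$ shows that it is bounded in $H^1$. It is thus admissible. From now on $P$, $D$ and $K_z$ refer to $y^\circ$. The $H^1$ bound on $\phi(u+y^\circ)$ gives

$$\|G_0J\phi(u+y^\circ)-y^\circ\|_\infty+\|G_0P^\perp\phi(u+y^\circ)\|_\infty\le Cm^{-3/2}\le CN^{-1.35}.\tag{9}$$

In the third stage we pass to an exact orbit. On the ball $\|y-y^\circ\|_\infty\le1/N$, every gain differs from its value at $y^\circ$ by $O(N^{-1/2})$. By Lemma 3 and Eq. 9, the map

$$y\mapsto y+(1-K_0)^{-1}\big[G_0J\phi(u+y)-y\big]\tag{10}$$

is a contraction of this ball. Its fixed point is the only periodic solution in the ball, and it lies within $CN^{-1.35}$ of $y^\circ$. This proves statement 1.

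The gain matrix of the exact orbit differs from $D$ by $o(1)$ in norm, so Lemma 3 applies to it too. Its exponents satisfy $|1+\operatorname{Re}z|\le\|J\|\sup\phi'$ and repeat with period $i\omega$, so statement 2 follows. On a small circle around a point of $Z$, the inverse $(1-K_z)^{-1}$ is bounded. If the circle enclosed no exponent, the maximum principle would bound the inverse at the center, contrary to Lemma 3. This proves statement 3 for $Z$.

It remains to show that exponents reach $\partial S$. We do this by examining how the characteristic polynomial responds to a tiny random change of the couplings. The variance of this response diverges at $\partial S$, whereas a gap in the spectrum would allow it to be continued analytically across the boundary.

For $z\notin S\cup Z$, let $U_z(t,s)$ be the matrix kernel of $(1-K_z)^{-1}G_z$. It is bounded, locally uniformly in $z$, by Lemma 3. Let $\Phi$ be the propagator of $\dot v=(-1+JD)v$, and let $M=\Phi(T,0)$. Variation of constants gives

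$$Y(z):=\int D(t)U_z(t,t)=\int_0^TD(t)\Phi(t,0)(e^{Tz}-M)^{-1}\Phi(T,t)\,dt.\tag{11}$$

The identity $U_z(0,0)=TM(e^{Tz}-M)^{-1}$ shows that $(e^{Tz}-M)^{-1}$ is bounded as well.

**Lemma 4.** *Let $\mathcal A^N$ be $\mathcal A_{z,z'}$ with $V$ replaced by $V^N$. With probability tending to one, uniformly for $z,z'$ in a compact set outside $S\cup Z$,*

$$g^2\operatorname{tr}\big[P^\perp Y(z)Y(z')^*\big]=G_z(0)\overline{G_{z'}(0)}\iint V^N+\operatorname{Tr}\frac{(\mathcal A^N)^2}{1-\mathcal A^N}+O(N^{-1/40}).\tag{12}$$

*Proof.* Both $P$ and $J-\tilde J$ have normalized Hilbert–Schmidt norm $O(\sqrt{d/N})=O(N^{-1/40})$. By the resolvent identity, we may drop $P^\perp$ and replace $J$ by $\tilde J$. Condition on the probing. A Lipschitz cutoff in $\|\tilde J\|$ and in the smallest singular values of $1-\tilde K_z$ and $1-\tilde K_{z'}$ makes all kernels bounded. By Lemma 2, it contributes less than any power of $1/N$. The Gaussian Poincaré inequality then gives variance $O(N^{-2})$ for every normalized trace below.

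The kernels satisfy

$$U=G+G\tilde JDU,\qquad\partial U/\partial\tilde J_{ij}=UE_{ij}DU.$$

For a bounded fixed matrix $A$, one integration by parts gives $\mathbb E\operatorname{tr}AU_z(t,s)=G_z(t-s)\operatorname{tr}A+O(1/N)$. Fix $s,s'$ and put

$$\Psi(t,t')=g^2\,\mathbb E\operatorname{tr}\big[D(t)U_z(t,s)U_{z'}(t',s')^*D(t')\big].$$

In $\mathbb E\operatorname{tr}[AU_zU_{z'}^*]$, substitute for $U_z$ and integrate by parts in the explicit factor $\tilde J$. Differentiating $U_z$ gives $1/N$ times a bounded normalized trace. Differentiating $U_{z'}^*$ gives a product of two normalized traces, which factors by the variance bound. The result is

$$\mathbb E\operatorname{tr}\big[AU_z(t,s)U_{z'}(t',s')^*\big]=\operatorname{tr}A\,\Big[G_z(t-s)\overline{G_{z'}(t'-s')}+(G_z\otimes\overline{G_{z'}})\Psi(t,t')\Big]+O(1/N).$$

Taking $A=g^2D(t')D(t)$ closes the equation. The series $\sum_\ell(\mathcal A^N)^\ell$ converges uniformly, by Eq. 6 and $r(z)r(z')<1$. Hence $\Psi$ equals, up to $O(1/N)$, the kernel of $\sum_{\ell\ge1}[V^N(G_z\otimes\overline{G_{z'}})]^\ell$. Setting $(t,t')=(s,s')$ and integrating gives Eq. 12. Cauchy's formula on slightly larger discs turns the mean-square estimate into a uniform one. ∎

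Fix $z_0\in\partial S$ and a small $\delta$, so that the closed disc of radius $\delta$ about $z_0$ avoids $Z$ and the poles of $G_z$. Suppose that, along a subsequence, the orbit has no exponent in this disc with probability at least $p_0>0$. Choose $z_1\notin S$ within $\delta/4$ of $z_0$, let $z_*$ be a nearest point of $S$, and put

$$z(\zeta)=z_1+\zeta(z_*-z_1).$$

Points with $|\zeta|<1$ lie outside $S\cup Z$, and points with $|\zeta|\le2$ lie within $3\delta/4$ of $z_0$. Fix a radius $0.9\le R<1$, to be chosen close to 1.

Let $\Xi$ be another independent copy of $J$, let $\varepsilon=N^{-2}$, and set

$$J^\varepsilon=JP+\big(\sqrt{1-\varepsilon^2}\,\tilde J+\varepsilon\Xi\big)P^\perp.$$

This network has the same law as the original one and gives the same answers to the probing, hence the same $y^\circ$. The Ornstein–Uhlenbeck operator is positive semidefinite and preserves constants. Together with Jensen's inequality, this shows that both orbits have no exponent in the disc with probability at least $p_0^2$.

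By Eq. 9 and the contraction in Eq. 10, the two orbits differ by $O(\varepsilon N^{-1.35})$. Their Jacobian matrices therefore differ by $\varepsilon\Xi P^\perp D(t)$ plus a remainder of trace norm $O(\varepsilon N^{-0.35})$. Let $M^0$ and $M^\varepsilon$ be their exact period matrices. Duhamel's formula and Eq. 11 give, for $|\zeta|\le R$ and up to an additive constant,

$$\frac1\varepsilon\log\frac{\det(e^{Tz}-M^\varepsilon)}{\det(e^{Tz}-M^0)}=-\operatorname{Tr}\big[\Xi P^\perp Y(z)\big]+O(N^{-0.35}).\tag{13}$$

Here the second-order terms contribute $O(\varepsilon N)$. Replacing the exact propagator by $\Phi$ costs $O(N^{-0.35})$, because that bounds their difference in trace norm.

When neither orbit has an exponent in the disc, the left side of Eq. 13 is analytic on $|\zeta|\le2$, with derivative $O(N/\varepsilon)=O(N^3)$. Write $Y(z(\zeta))=\sum_nY_n\zeta^n$. Cauchy's estimates show that, with probability at least $p_0^2/2$,

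$$|\operatorname{Tr}\Xi P^\perp Y_n|\le C\big(N^32^{-n}+N^{-0.35}R^{-n}\big)\quad\text{for all }n\ge1.$$

Thus, with probability at least $p_0^2/4$ over the original network, these bounds hold with probability at least $p_0^2/4$ over $\Xi$. Given the original network, each trace is a centered Gaussian with second absolute moment $g^2\operatorname{tr}P^\perp Y_nY_n^*$. Such a variable cannot be much smaller than its standard deviation with fixed positive probability. The same bounds, with a larger $C$, therefore hold for $(\operatorname{tr}P^\perp Y_nY_n^*)^{1/2}$. For each large $N$ in the subsequence, select a network for which they hold together with Eqs. 6 and 12 and the bound on $U_z$.

Let $f_N(\zeta)$ be the left side of Eq. 12 at $z=z(\zeta)$ and $z'=z(\bar\zeta)$. It is analytic in $\zeta$, and its $n$th Taylor coefficient is $g^2\sum_{a+b=n}\operatorname{tr}P^\perp Y_aY_b^*$. Use the bound just obtained for the larger index, and $\|Y_a\|\le CR^{-a}$ for the smaller. Since $\sqrt{2R}>4/3$, the coefficient is at most

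$$C(n+1)\big[N^3(3/4)^n+N^{-0.35}R^{-n}\big].$$

Truncate the series where the second term in the bracket first exceeds the first. The resulting polynomial $p_N$ satisfies

$$|p_N|\le CN^3\ \text{ on }|\zeta|\le5/4,\qquad|p_N-f_N|\le CN^{-0.35}\ \text{ on }|\zeta|\le R^2.$$

We write the main terms of Eq. 12 as $a_N(\zeta)/b_N(\zeta)$, where $b_N=\det_2(1-\mathcal A^N)$ is the regularized Fredholm determinant. This determinant is analytic in the Hilbert–Schmidt norm [13], and the trace in Eq. 12 is $-\partial_\lambda\log\det_2(1-\lambda\mathcal A^N)$ at $\lambda=1$. Hence $a_N$ and $b_N$ are analytic on $|\zeta|\le2$ and converge uniformly to the corresponding functions $a$ and $b$ for $V$. Moreover, $b\ne0$ on $|\zeta|<1$.

The function $b_Np_N-a_N$ is $O(N^{-1/40})$ on $|\zeta|\le R^2$ and $O(N^3)$ on $|\zeta|\le5/4$. Neither exponent depends on $R$. Choose $R<1<R'$ so close to 1 that

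$$\frac{\log(R'/R^2)}{\log(5/(4R^2))}<\frac1{121},$$

and so that $b$ has no zero on $|\zeta|=R'$. Hadamard's three-circle theorem gives $b_Np_N-a_N\to0$ on $|\zeta|\le R'$. The polynomials $p_N$ thus converge uniformly on the circle $|\zeta|=R'$, and hence inside it. It follows that $a/b$ is bounded near $\zeta=1$.

On the other hand, for real $0<\zeta<1$ we have $a/b\ge\sum_{\ell\ge2}\operatorname{Tr}\mathcal A_{z,z}^\ell$. Each term is nonnegative, because

$$\operatorname{Tr}\mathcal A_{z,z}^\ell=g^{2\ell}\,\mathbb E\,\big|\operatorname{Tr}\big(G_z\phi'(X_1)\cdots G_z\phi'(X_\ell)\big)\big|^2,$$

where the $X_j$ are independent copies of $X$. At $z_*$ the operator has the eigenvalue $r(z_*)=1$. The meromorphic function with Taylor series $\sum_{\ell\ge2}\lambda^\ell\operatorname{Tr}\mathcal A_{z_*,z_*}^\ell$ therefore has a pole at $\lambda=1$, so its nonnegative coefficients have infinite sum. By Fatou's lemma, $a/b\to\infty$ as $\zeta\uparrow1$.

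This contradiction shows that every small disc about a point of $\partial S$ contains an exponent with probability tending to one. Since $\partial S$ is compact modulo $i\omega$, statement 3 follows. The last assertion of the theorem follows from $\Lambda(\kappa)\le\Lambda(0)$, which is shown next. ∎

To see what the theorem says about the response of the network, we examine the shape of the band.

**Proposition 1.** *For every periodic mean-field solution and $0<|\kappa|\le\omega/2$,*

$$\Lambda(0)-\kappa^2<\Lambda(\kappa)<\Lambda(0),\qquad\Lambda(\kappa)\le V(0)-\kappa^2.\tag{14}$$

*Proof.* First, $V$ is not constant. Otherwise $\phi'$ would be constant along almost every path of $X$. These paths are continuous and nonconstant, and $X(0)$ has a positive density. This would force $\phi''\equiv0$, which is impossible for a bounded strictly increasing function.

Let $\psi_0>0$ be the top periodic eigenfunction. The trial function $e^{i\kappa\tau}\psi_0$ has Rayleigh quotient $\Lambda(0)-\kappa^2$. It is not an eigenfunction, because $\psi_0$ is not constant. This gives the first inequality.

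Replacing a Bloch eigenfunction by its modulus cannot decrease its Rayleigh quotient. Equality with $\Lambda(0)$ would force a positive modulus and a constant phase, contradicting the boundary condition. The last inequality follows from $V\le V(0)$. ∎

Under the hypotheses of the theorem, the spectrum therefore bulges beyond the circle centered at $-1$ that passes through its tip. In the plane of multipliers $\mu$, its outline is

$$|\mu|=\exp\Big[T\Big(-1\pm\sqrt{\Lambda(T^{-1}\arg\mu)}\Big)\Big],$$

in the directions where $\Lambda\ge0$. The largest modulus on this outline occurs only on the positive real axis. In the large-network limit, a first instability by period doubling or at a nonzero rotation angle would have to come from a collective exponent.

If $\omega<2\sqrt{\Lambda(0)}$, the outline consists of two closed curves surrounding the origin. If $\omega>2\sqrt{V(0)}$, it avoids the negative real axis. With the 10 ms time constant of [3] and $\Lambda(0)$ near 1, the first case covers frequencies up to about 32 Hz. At the 4 Hz used there, $T=25$, and the lower bound on the outer modulus from Eq. 14 is at least $0.82$ in every direction as $\Lambda(0)\uparrow1$. Slowly decaying disturbances then occur at every beat frequency.

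We next give explicit ranges in which no collective exponent is unstable.

**Proposition 2.** *The hypotheses of the theorem hold, and the orbit is asymptotically stable with probability tending to one, in each of the following cases.*

*(a) $\phi$ is $\tanh$ or the rate function of [3], $g$ and $\omega$ are arbitrary, and $I$ is sufficiently large.*

*(b) $\phi=\tanh$, $\sqrt{1+\omega^2}>1.21\,g^2$, and $\Lambda(0)<1$.*

*In case (b), the limiting Lyapunov exponent is $-1+\sqrt{\Lambda(0)}$ whenever $\sqrt{\Lambda(0)(1+\omega^2)}\ge1.21\,g^2$.*

*Proof.* Taking Fourier coefficients in Eq. 3 and summing absolute values gives

$$|1+\operatorname{Re}z|\sum_n\sqrt{1+\omega^2n^2}\,|k_n|\le\beta\sum_n|k_n|,$$

where

$$\beta=V(0)+\sum_n|W_n|\le g^2\Big[\mathbb E\phi'^2+\sqrt{\mathbb E\phi^2\,\mathbb E\phi''^2}\Big].$$

In case (a), $\Delta(0)$ is bounded, so $|X(0)|\to\infty$ in probability as $I\to\infty$. Hence $\beta\to0$. Once $\beta<1$, we have $\Lambda(0)\le V(0)<1$ and $\operatorname{Re}z<0$ on $Z$.

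In case (b), oddness of $\phi$ gives $\Gamma_a(\tau+T/2)=-\Gamma_a(\tau)$ by induction. By Eq. 8, $\Delta$ has only odd harmonics. So does $k$, because null vectors of $1-\mathcal B_z$ lie in $\mathcal C$. Neither fact used the assumption $0\notin Z$. Hence $|1+\operatorname{Re}z|\le\beta/\sqrt{1+\omega^2}$ on $Z$. For $\tanh$, both $\phi'^2$ and $\phi''^2$ are at most $1-\phi^2$. With $c=\mathbb E\phi^2$,

$$\beta/g^2\le1-c+\sqrt{c(1-c)}\le(1+\sqrt2)/2<1.21.$$

The claims now follow from the theorem. ∎

For equilibria, it is known that heterogeneous gains rescale the eigenvalue disc [14,15], and that perturbations of the mean-field statistics account for isolated eigenvalues [16]. Eqs. 2 and 3 are the counterparts of these two facts for a periodic orbit. The expression $-1+\sqrt{\Lambda(0)}$ is the mean-field formula of [2], extended to driven networks in [5,7]. Recent mean-field calculations of the full Lyapunov spectrum [17,18] describe real growth rates, and [18] locates their outer edge with a positive map of the same type as $\mathcal T_z$. To our knowledge, the relation between the full Bloch band and the complex Floquet spectrum has not been noted before.

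Classical rigorous mean-field limits take $N\to\infty$ over a fixed time interval [19], whereas the exponents here describe the infinite-time behavior of each finite network. Exclusion of eigenvalues outside a predicted region is known for Kronecker random matrices [20], and Lemma 2 is a result of that kind. Convergence of eigenvalues has recently been proved for fixed polynomials in Gaussian matrices [21,22]. The period matrix studied here is not such a polynomial, and its gains depend on the couplings through a nonlinear equation. This dependence is the source of the collective exponents.

Several questions remain open. We have determined the outline of the spectrum, but not the density of exponents inside it. We have not shown that the orbit attracts all initial conditions, and the theorem says nothing when $\Lambda(0)\ge1$. Near the transition at the few-Hz resonance of [3], it reduces stability to the scalar Eq. 3, but we have not excluded unstable collective exponents there.

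Responses to rhythmic stimuli are usually characterized by their amplitude and variability. Our results suggest that recovery from a brief perturbation carries further information. In this model, the slowest decay rate of the band at each beat frequency is set by a single-neuron quantity, the autocorrelation of the gain over the stimulus cycle.
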